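# ON THE DISTANCE BETWEEN ALMOST AND EXACTLY RANK-DEFICIENT NONLINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The local theory of the truncated Gauss-Newton method assumes that the Jacobian $J$ of the residual $f:\mathbb R^n\to\mathbb R^m$ has a deficient rank $r$ throughout an open set. A computation can at best show that $\sigma_{r+1}(J)\le\varepsilon$. We ask how far such a residual can be from an exactly rank-deficient one.

Let $1\le r<\min(m,n)$, and let $f$ have bounded derivatives of order $k>n-r$ on a cube. We show that $f$ is within $O(\varepsilon^{k/(k+n-1)})$, in the maximum norm, of a smooth map whose Jacobian has rank at most $r$ everywhere. The exponent is best possible, and no gap in the singular values is assumed. A Hölder estimate remains true when $2k>n-r+1$, whereas for $r=4$ and $n>5k$ the distance need not tend to zero.

We also treat constrained problems, where two ranks must be reduced together. With a gap in the singular values and $k\ge2$, the distance in $C^j$ is locally $O(\varepsilon^{1-j/k})$, and these exponents are sharp. Without a gap we obtain, for sufficiently large $k$, a Hölder estimate that is not claimed to be sharp.

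*Key words and phrases.* Nonlinear least squares, numerical rank, Eckart-Young theorem, Gauss-Newton method, quantitative Sard theorem.

## 1. INTRODUCTION

An ill-conditioned linear least squares problem is often solved by discarding the small singular values. The justification is the Eckart-Young-Mirsky theorem [4], [12]: a matrix $A$ is at distance $\sigma_{r+1}(A)$ from the matrices of rank at most $r$. The truncated problem is therefore an exactly rank-deficient problem with slightly different data.

For nonlinear problems with nonlinear constraints, Eriksson and Gulliksson [5] analyze Gauss-Newton methods under the assumption that the Jacobians have constant deficient rank near the solution. They distinguish such problems from those that are only almost rank-deficient, and they expect an analysis of the latter to require a gap in the singular values. This distinction suggests a question. *Is an almost rank-deficient nonlinear problem close to an exactly rank-deficient one, and if so, how close?* Truncating the Jacobian at every point does not answer it, because the resulting matrix function is in general not a Jacobian.

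We show that the answer depends on the number $k$ of bounded derivatives and the number $n$ of unknowns. Suppose that the discarded singular values are at most $\varepsilon$. If $k\ge2$ and the $r$ retained singular values are bounded away from zero, the distance in the maximum norm is locally $O(\varepsilon)$. Without this gap, and for $k>n-r$, the worst distance for an unconstrained problem has exact order $\varepsilon^{k/(k+n-1)}$. The exponent is the same for every deficient rank $r\ge1$ and every number of residuals.

The closest earlier work comes from geometry. Zapolsky [18] treats the square case $m=n=r+1$, where his result gives the order $\varepsilon^{1/n}$ for bounded Jacobians. For $r=1$, David and Schul [3] show that Lipschitz maps of small mapping content are close to maps that factor through a tree, and Goldstein and Hajłasz [8] approximate maps of rank at most one by smooth ones. In [7] they show that such an approximation can fail for $C^1$ maps of rank three. Yomdin's quantitative Sard theorem [15], [17] bounds the set of near-critical values, but loses a power of $\varepsilon$ when $n>r+1$. Our main step removes this loss, for $k>n-r$, when *every* point is near-critical. It uses the rescaling technique of [16]. To our knowledge, this volume estimate and the sharp exponent are new.

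**1.1. Outline of the paper.** The problem and the main theorem are stated in Section 2. In Section 3 we treat constrained problems with a gap and apply the result to the truncated Gauss-Newton method.

The gap is removed in Section 4. We first estimate the volume of the set of residuals, and then round the residuals to a randomly bent grid.

In Section 5 we construct problems that give the lower bounds. We end with some open questions.

## 2. FORMULATING THE PROBLEM

**2.1. Why truncation is not enough.** Let $f=[f_1;f_2]$ have $m=m_1+m_2$ components, and let $J=[J_1;J_2]=Df$. The least norm problem of [5] is

$$\min_x\|x-x_c\|\quad\text{s.t.}\quad\min_x\|f_2(x)\|\quad\text{s.t.}\quad\min_x\|f_1(x)\|,\tag{1}$$

where each minimization is over the solution set of the next. We call the problem almost rank-deficient on a set if, at every point of that set,

$$\sigma_{r+1}(J)\le\varepsilon,\tag{2}$$

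$$\sigma_{s+1}(J_1)\le\varepsilon.\tag{3}$$

Here $s\le r$ and $\varepsilon>0$. We look for $g=[g_1;g_2]$ close to $f$ with $\operatorname{rank}Dg\le r$ and $\operatorname{rank}Dg_1\le s$. The unconstrained case is $m_1=s=0$.

Consider $f(x)=[x_1;\varepsilon x_1x_2]$. The second row of the best rank one approximation of $J$ is $[\varepsilon x_2,0]+O(\varepsilon^2)$, which is not a gradient. Thus $g$ cannot be found by integrating the truncated Jacobian.

**2.2. The main result.** We write $\|\cdot\|$ for the Euclidean and spectral norms. We put $\sigma_0=\infty$, and $\sigma_i(A)=0$ if $i$ exceeds a dimension of $A$. For a $C^k$ map $F$, define

$$M_j(F)=\max_{|\nu|=j}\sup\|\partial^\nu F\|,\qquad [F]_k=\max_{1\le j\le k}M_j(F),\qquad \|F\|_{C^k}=\max_{0\le j\le k}M_j(F).$$

Cubes have sides parallel to the axes, and $Q=[0,1]^n$. A $C^k$ map on $Q$ is the restriction of a $C^k$ map on $\mathbb R^n$. Unless otherwise stated, $C$ and $c$ are positive constants that depend only on $n,m,k$ and may change from line to line. We often use $\sigma_i(A_1AA_2)\le\|A_1\|\sigma_i(A)\|A_2\|$.

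The worst distance in the unconstrained case is

$$E_k(\varepsilon)=\sup_f\inf_g\|f-g\|_{C^0}.$$

Here $f\in C^k(Q,\mathbb R^m)$ satisfies $M_k(f)\le1$ and (2), while $g\in C^\infty(Q,\mathbb R^m)$ satisfies $\operatorname{rank}Dg\le r$ on $Q$.

**Theorem 2.1.** *Let $1\le r<\min(m,n)$, $k\ge1$ and $0<\varepsilon\le1$.*

*(i) If $k>n-r$, then*

$$c\,\varepsilon^{k/(k+n-1)}\le E_k(\varepsilon)\le C\,\varepsilon^{k/(k+n-1)}.$$

*(ii) If $2k>n-r+1$, then $E_k(\varepsilon)\le C\varepsilon^a$ for some $a=a(n,r,k)>0$.*

*(iii) If $r=4$ and $n>5k$, then $E_k(\varepsilon)\ge c$.*

The upper bounds are contained in Theorem 4.2, and the lower bounds in Theorems 5.1 and 5.3.

## 3. PROBLEMS WITH A GAP

**3.1. A nearby problem of constant rank.** We first define the truncation of a constrained Jacobian. Let $U_1\Sigma_1V_1^T$ be the SVD of $J_1$ truncated to rank $s$, and put $\mathcal P=I-V_1V_1^T$. Let $U_2\Sigma_2V_2^T$ be the SVD of $J_2\mathcal P$ truncated to rank $r-s$. When the retained singular values are positive, we can complete $[V_1,V_2]$ to an orthogonal matrix $[V_1,V_2,V_3]$. We set

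$$T(J)=[\,J_1V_1V_1^T;\ J_2(I-V_3V_3^T)\,].$$

The construction below is a quantitative form of the rank theorem, whose exact form is used in [5, Lemma 5.1]. It rests on the following observation.

**Lemma 3.1.** *Let $A=[A',A'']$, where $A'$ has $\ell$ columns, and put $\sigma=\sigma_{\ell+1}(A)$. If $LA=[I,0]$ and $\|L\|\sigma\le1/2$, then $\|A''\|\le2(1+\|L\|\|A\|)\sigma$.*

*Proof.* Fix a unit vector $e$. The vectors $[a;te]$ form a space of dimension $\ell+1$, so there is a unit vector among them with $\|A'a+tA''e\|\le\sigma$. Applying $L$ gives $\|a\|\le\|L\|\sigma\le1/2$. Hence $|t|\ge1/2$ and $|t|\|A''e\|\le\sigma+\|A\|\|L\|\sigma$. □

In the rest of this section the constants may also depend on the gap $\gamma$.

**Theorem 3.1.** *Let $k\ge2$ and $\gamma>0$. There are constants $\varepsilon_0,\rho,C>0$ with the following property. Assume that $[f]_k\le1$ and that (2), (3) hold with $\varepsilon\le\varepsilon_0$ on the unit ball around $\hat x$. Assume also that*

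$$\sigma_s(J_1(\hat x))\ge\gamma,\qquad\sigma_r(J(\hat x))\ge\gamma.$$

*Then, on the ball of radius $\rho$ around $\hat x$, there is a $C^k$ map $g$ with $\operatorname{rank}Dg_1=s$ and $\operatorname{rank}Dg=r$ at every point, and*

$$\|f-g\|_{C^j}\le C\varepsilon^{1-j/k},\qquad0\le j\le k.\tag{4}$$

*Moreover, $g(\hat x)=f(\hat x)$ and $Dg(\hat x)=T(J(\hat x))$. The values of $g$ lie in a $C$-Lipschitz image of $[0,1]^r$.*

*Proof.* We may take $\hat x=0$ and $f(0)=0$. All matrices in the definition of $T$ are evaluated at $0$. Since $J-J\mathcal P$ has rank at most $s$ and $\|J_1\mathcal P\|\le\varepsilon$, Weyl's inequalities give $\sigma_{r-s}(J_2\mathcal P)\ge\gamma-\varepsilon\ge\gamma/2$.

Introduce the coordinates $\Phi=(u,v,w)$ by

$$u=\Sigma_1^{-1}U_1^Tf_1(x),\qquad v=\Sigma_2^{-1}U_2^T\big(f_2(x)-J_2V_1u\big),\qquad w=V_3^Tx.\tag{5}$$

Then $[\Phi]_k\le C$, and $D\Phi(0)=[V_1,V_2,V_3]^T$ is orthogonal. By the inverse function theorem, $\Phi$ has an inverse with $[\Phi^{-1}]_k\le C$ on a cube of fixed size centered at $0$. The image of this cube under $\Phi^{-1}$ contains a ball of fixed radius $\rho$ around $0$.

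Put $H=[H_1;H_2]=f\circ\Phi^{-1}$. By (5), there are constant matrices of norm at most $C$ such that $L_1H_1=u$ and $LH=[u;v]$. We also have $\sigma_{s+1}(DH_1)\le C\varepsilon$ and $\sigma_{r+1}(DH)\le C\varepsilon$. For small $\varepsilon_0$, Lemma 3.1 therefore gives

$$\|\partial H_1/\partial(v,w)\|\le C\varepsilon,\qquad\|\partial H/\partial w\|\le C\varepsilon.\tag{6}$$

Define

$$g_1(x)=H_1(u,0,0),\qquad g_2(x)=H_2(u,v,0).$$

Then $g_1$ is a function of $u$, and $g$ is a $C$-Lipschitz function of $(u,v)$. The first two identities in (5) remain true with $g$ in place of $f$. Hence the ranks are exactly $s$ and $r$. Since $DH(0)=J[V_1,V_2,V_3]$, the chain rule gives $Dg(0)=T(J)$.

Finally, (6) gives $\|f-g\|_{C^0}\le C\varepsilon$, while $\|f-g\|_{C^k}\le C$. The interpolation inequality $\|e\|_{C^j}\le C\|e\|_{C^0}^{1-j/k}\|e\|_{C^k}^{j/k}$ on the ball yields (4). □

**3.2. The truncated Gauss-Newton method.** Linearize (1) at $x$ and replace the Jacobian by $A=[A_1;A_2]=T(J(x))$. By [5, (21)], the resulting step is

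$$p_f(x)=-A_1^+f_1+(A_2\mathcal P)^+(A_2A_1^+f_1-f_2)-V_3V_3^T(x-x_c).\tag{7}$$

For the map $g$ of Theorem 3.1 we have $T(Dg)=Dg$, so $p_g$ is exactly the step analyzed in [5].

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, with $k\ge3$ and $\varepsilon_0$ small enough, we have $p_f(\hat x)=p_g(\hat x)$ and*

$$\|Dp_f(\hat x)-Dp_g(\hat x)\|\le C\big(1+\|f(\hat x)\|+\|\hat x-x_c\|\big)\varepsilon^{1-2/k}.$$

*Proof.* At $\hat x$ the two steps are computed from the same residual and the same truncated matrix, so they agree. The retained singular values of $J_1$ and $J_2\mathcal P$ at $\hat x$ are at least $\gamma/2$. By (3) and (6), the discarded ones are at most $C\varepsilon$. Spectral projections depend smoothly on the matrix across such a gap. Thus (7) has the form

$$p_f(x)=B_1(J(x))f(x)+B_2(J(x))(x-x_c),$$

where $B_1,B_2$ and their first two derivatives are bounded on a neighborhood of $J(\hat x)$ of fixed size. The same formula gives $p_g$, with $g,Dg$ in place of $f,J$. Differentiate both formulas and use (4) with $j=2$. □

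In particular, a fixed point of the truncated method that satisfies these assumptions is also a fixed point for a nearby problem of constant rank. The two iteration matrices are close.

## 4. PROBLEMS WITHOUT A GAP

When $\sigma_r(J)$ takes values all the way down to $\varepsilon$, the constants in Theorem 3.1 blow up. We will use that theorem only with one fixed value of $\gamma$, and reach the remaining points by rescaling.

In this section $h$ denotes the reciprocal of a positive integer. An *$h$-cube* is one of the $h^{-n}$ equal cubes into which $Q$ is divided.

**4.1. Two tools from semialgebraic geometry.** We use the following published results.

(A) *The Yomdin-Gromov lemma* [9], [16]; see [2] for a proof. A semialgebraic set $S\subset[0,1]^d$ of dimension at most $n$ is covered by the images of at most $C$ maps $(0,1)^n\to S$ of class $C^k$, each of $C^k$ norm at most $C$. Here $C$ depends only on $d,n,k$ and on the number and degrees of the polynomials defining $S$.

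(B) *Yomdin's estimate* [15], [17, Chapter 7]. Let $P:\mathbb R^n\to\mathbb R^m$ be a polynomial map, let $q=\min(m,n)$, and let $\lambda_1\ge\dots\ge\lambda_q\ge0$. Let $S$ be the set of points in a ball of radius $R$ at which $\sigma_i(DP)\le\lambda_i$ for all $i$. For every $\delta>0$, the set $P(S)$ is covered by at most

$$C\Big(1+\sum_{i=1}^q\lambda_1\cdots\lambda_i\,(R/\delta)^i\Big)$$

balls of radius $\delta$. Here $C$ depends only on $n,m$ and the degree of $P$.

The next two lemmas are standard consequences, due to Yomdin.

**Lemma 4.1.** *Let $F\in C^k(Q,\mathbb R^m)$ satisfy $M_k(F)\le1$, and let $B\subset\mathbb R^m$ be a unit cube. Then $F^{-1}(B)$ is covered by the images of at most $C$ maps $\phi:(0,1)^n\to Q$ with $[\phi]_k\le C$ and $[F\circ\phi]_k\le C$.*

*Proof.* We may assume $0\in B$. Let $P$ be the Taylor polynomial of degree $k-1$ at the center of $Q$, so that $\|F-P\|_{C^k}\le C_0$. After a fixed affine change of scale, (A) applies to

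$$S=\{(x,P(x)):x\in Q,\ \|P(x)\|\le C_0+\sqrt m\}.$$

It gives maps $(\phi,P\circ\phi)$ of bounded $C^k$ norm, and the images of the $\phi$ cover $F^{-1}(B)$. Now write $F\circ\phi=P\circ\phi+(F-P)\circ\phi$. □

**Lemma 4.2.** *Let $k\ge2$ and $\ell\ge0$, and let $[F]_k\le L$ on $Q$ or on its interior. Let $S$ be the set of points of one $h$-cube at which $\sigma_{\ell+1}(DF)\le Lh^{k-1}$. Then $F(S)$ is covered by at most $Ch^{-(k-1)\ell}$ cubes of side $h^k$, where $C$ also depends on $L$.*

*Proof.* Let $P$ be the Taylor polynomial of degree $k-1$ at the center of the $h$-cube. On that cube, $\|F-P\|\le Ch^k$ and $\|DF-DP\|\le Ch^{k-1}$. Apply (B) with $R=\sqrt n\,h$ and $\delta=h^k$, taking $\lambda_i=C$ for $i\le\ell$ and $\lambda_i=Ch^{k-1}$ for $i>\ell$. □

**4.2. The volume of the set of residuals.** Fix $1\le r<n$. Let $\mathcal V(\varepsilon)$ be the supremum of $\operatorname{vol}F(Q)$ over all $F\in C^k(\mathbb R^n,\mathbb R^{r+1})$ such that

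$$[F]_k\le1,\qquad\sigma_{r+1}(DF)\le\varepsilon\quad\text{on }\mathbb R^n.\tag{8}$$

The function $\mathcal V$ is bounded, because $F(Q)$ has bounded diameter. It also controls maps whose lower derivatives are large.

**Lemma 4.3.** *Let $F\in C^k(Q,\mathbb R^m)$ satisfy $M_k(F)\le1$ and $\sigma_{r+1}(DF)\le\varepsilon$. For every unit cube $B\subset\mathbb R^m$ and every $\Psi:\mathbb R^m\to\mathbb R^{r+1}$ with $[\Psi]_k\le1$,*

$$\operatorname{vol}\Psi(F(Q)\cap B)\le C\,\mathcal V(\varepsilon).$$

*Proof.* Let $\phi$ be one of the maps in Lemma 4.1, and put $G=\Psi\circ F\circ\phi$. Then $[G]_k\le C$ and $\sigma_{r+1}(DG)\le C\varepsilon$ on $(0,1)^n$.

For $0<b<1/2$, define $S_b:\mathbb R^n\to(0,1)^n$ by $S_b(x)_i=1/2+b\cos\pi x_i$. A fixed positive multiple of $G\circ S_b$ satisfies (8). Hence $\operatorname{vol}G(S_b(Q))\le C\mathcal V(\varepsilon)$. The cubes $S_b(Q)$ increase to $(0,1)^n$ as $b\to1/2$. Pass to the limit and sum over $\phi$. □

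Lemma 4.2 with $\ell=r$ and $h^{k-1}\approx\varepsilon$ gives Yomdin's bound $\mathcal V(\varepsilon)\le C\varepsilon^{1-(n-r-1)/(k-1)}$. We improve on it by applying that lemma only where $\sigma_r$ is small as well. Assume that $k\ge2$ and

$$0<\theta\le1,\qquad\theta(k-1)<2k-n+r-1.\tag{9}$$

Such a $\theta$ exists if $2k>n-r+1$, and $\theta=1$ is allowed if $k>n-r$. Constants may now depend on $\theta$.

**Theorem 4.1.** *If (9) holds, then $\mathcal V(\varepsilon)\le C\varepsilon^\theta$ for all $\varepsilon>0$. In particular, $\mathcal V(\varepsilon)\le C\varepsilon$ if $k>n-r$.*

*Proof.* Fix $h\le1/2$, to be chosen independently of $\varepsilon$, and put $\gamma=h^{k-1}$. Let $F$ satisfy (8). Divide $Q$ into

$$Q_+=\{x\in Q:\sigma_r(DF(x))\ge\gamma\},\qquad Q_-=Q\setminus Q_+.$$

Consider $Q_+$ first. Let $\varepsilon_0$ and $\rho$ be given by Theorem 3.1 in the unconstrained case, and suppose $\varepsilon\le\varepsilon_0$. We can cover $Q_+$ by $C(h)$ balls of radius $\rho$ with centers in $Q_+$. The image of each ball lies within $C(h)\varepsilon$ of a $C(h)$-Lipschitz image of $[0,1]^r$. It is therefore covered by $C(h)\varepsilon^{-r}$ balls of radius $C(h)\varepsilon$ in $\mathbb R^{r+1}$. Thus

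$$\operatorname{vol}F(Q_+)\le C(h)\,\varepsilon.$$

This also holds for $\varepsilon>\varepsilon_0$, since $\mathcal V$ is bounded.

Next let $Q'=x_0+hQ$ be an $h$-cube. By Lemma 4.2 with $\ell=r-1$, the set $F(Q_-\cap Q')$ is covered by $Ch^{-(k-1)(r-1)}$ cubes of side $h^k$. The rescaled map

$$\tilde F(y)=h^{-k}F(x_0+hy),\qquad y\in Q,$$

satisfies $M_k(\tilde F)\le1$ and $\sigma_{r+1}(D\tilde F)\le\varepsilon/\gamma$. Apply Lemma 4.3 to $\tilde F$ with $\Psi$ the identity. It shows that the part of $F(Q')$ in any cube of side $h^k$ has volume at most $Ch^{k(r+1)}\mathcal V(\varepsilon/\gamma)$.

There are $h^{-n}$ choices of $Q'$, and

$$-n-(k-1)(r-1)+k(r+1)=2k-n+r-1.$$

Adding the two contributions and taking the supremum over $F$, we get

$$\mathcal V(\varepsilon)\le C(h)\,\varepsilon+C_1h^{2k-n+r-1}\,\mathcal V(\varepsilon/\gamma),\tag{10}$$

where $C_1$ does not depend on $h$.

By (9) we can fix $h$ so small that $C_1h^{2k-n+r-1}\gamma^{-\theta}\le1/2$. Put $W(\varepsilon)=\mathcal V(\varepsilon)/\varepsilon^\theta$. For $\varepsilon\le1$, (10) gives

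$$W(\varepsilon)\le C(h)+\tfrac12W(\varepsilon/\gamma).$$

For $\varepsilon>1$ we have $W(\varepsilon)\le\sup\mathcal V$. Iterating until the argument exceeds $1$, we find $W\le2C(h)+\sup\mathcal V$. □

**4.3. Rounding the residuals.** A set of small volume can be pushed into a skeleton of a grid. This idea goes back to Federer and Fleming [6], and an argument of the same kind is used in [18]. Here the volume is small only in each separate cell, so we bend the grid at random, cell by cell.

We use the Lovász local lemma [1, Chapter 5] in the following form. Suppose that each of finitely many events has probability at most $p$ and is independent of the family of all but at most $d$ of the others. If $ep(d+1)\le1$, then with positive probability none of the events occurs.

**Lemma 4.4.** *There are constants $c_0,C>0$ with the following property. Let $X\subset\mathbb R^m$ be compact and let $\ell<m$. Assume that*

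$$\operatorname{vol}\Psi(X\cap B)\le c_0\tag{11}$$

*for every unit cube $B$ and every smooth $\Psi:\mathbb R^m\to\mathbb R^{\ell+1}$ with $[\Psi]_k\le1$. Then there is $\Pi\in C^\infty(\mathbb R^m,\mathbb R^m)$ with $\|\Pi(y)-y\|\le C$ everywhere and $\operatorname{rank}D\Pi\le\ell$ in a neighborhood of $X$.*

*Proof.* Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals $1$ on $[0,1]^m$ and is supported in $(-1,2)^m$. Let $j$ range over the finitely many points of $\mathbb Z^m$ for which $B_j=j+[0,1]^m$ meets $X$. Choose independent vectors $a_j$, uniformly distributed in $[0,1]^m$, and put

$$\Theta(y)=y+\sum_j\chi(y-j)a_j.$$

There is $L=L(m,k)\ge1$ such that $\|\Theta(y)-y\|\le L$ and $[\Theta]_k\le L$. These bounds remain true if a term of the sum is omitted.

Let $\mathcal E_j$ be the event that $\Theta(y)$ has at least $\ell+1$ integer coordinates for some $y\in X\cap B_j$. It depends only on the $a_i$ with $\|i-j\|_\infty\le1$. Hence it is independent of the family of all $\mathcal E_i$ with $\|i-j\|_\infty>2$, and we may take $d+1=5^m$.

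To estimate its probability, fix all the vectors except $a_j$. On $B_j$ we have $\Theta=\Theta'+a_j$, where $\Theta'$ is obtained by omitting the $j$th term. Let $I$ be a set of $\ell+1$ coordinates. These coordinates of $\Theta$ are integers at some point of $X\cap B_j$ only if

$$-(a_j)_I\in\Theta'_I(X\cap B_j)+\mathbb Z^{\ell+1}.$$

The probability of this is at most $\operatorname{vol}\Theta'_I(X\cap B_j)$, which by (11) is at most $L^{\ell+1}c_0$. So $\mathcal E_j$ has probability at most $(2L)^mc_0$. With $c_0=e^{-1}(10L)^{-m}$, the local lemma provides vectors $a_j$ for which no $\mathcal E_j$ occurs. Fix such a choice.

By compactness there is $\eta\in(0,1/2)$ such that, for all $y$ near $X$, at most $\ell$ coordinates of $\Theta(y)$ are within $\eta$ of an integer. Take a smooth $\tau:\mathbb R\to\mathbb R$ with $|\tau(t)-t|\le1$ that is constant on each interval $[i+\eta,i+1-\eta]$, $i\in\mathbb Z$. Set

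$$\Pi(y)=[\tau(\Theta_1(y));\dots;\tau(\Theta_m(y))].$$

Near $X$, the matrix $D\Pi$ has at most $\ell$ nonzero rows. □

We can now prove the upper bounds in Theorem 2.1.

**Theorem 4.2.** *Let $1\le r<\min(m,n)$ and $k\ge2$, and let $\theta$ satisfy (9). Assume that $f\in C^k(Q,\mathbb R^m)$ satisfies $M_k(f)\le1$ and (2) with $\varepsilon\le1$. Then there is $g\in C^\infty(Q,\mathbb R^m)$ with $\operatorname{rank}Dg\le r$ on $Q$ and*

$$\|f-g\|_{C^0}\le C\,\varepsilon^{k/(k-1+n/\theta)}.$$

*Proof.* Choose $h$ with

$$\varepsilon^{1/(k-1+n/\theta)}\le h\le2\varepsilon^{1/(k-1+n/\theta)}.$$

Put $R=\Lambda h^k$, where $\Lambda\ge1$, and let $X=f(Q)/R$. On each $h$-cube, the rescaled map $y\mapsto f(x_0+hy)/R$ has $M_k\le1$, and its Jacobian has $\sigma_{r+1}\le\varepsilon h^{1-k}/\Lambda$. For $\Psi$ and $B$ as in (11), with $\ell=r$, Lemma 4.3 and Theorem 4.1 give

$$\operatorname{vol}\Psi(X\cap B)\le Ch^{-n}\big(\varepsilon h^{1-k}/\Lambda\big)^\theta\le C\Lambda^{-\theta}.$$

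For a sufficiently large constant $\Lambda$, Lemma 4.4 applies and gives a map $\Pi$.

Take a smooth $\tilde f$ with $\|\tilde f-f\|_{C^0}\le R$, so close to $f$ that $\operatorname{rank}D\Pi\le r$ on $\tilde f(Q)/R$. Then $g=R\,\Pi(\tilde f/R)$ has rank at most $r$, and $\|f-g\|_{C^0}\le CR$. □

No bound on the lower derivatives of $f$ was needed. If $f$ is a polynomial map of degree $d$, we may therefore apply the theorem to $f/\varepsilon$ with $k>\max(d,n-r)$. Its distance to the smooth maps of rank at most $r$ is then at most $C(n,m,d)\,\varepsilon$.

**4.4. The constrained case.** Rounding $f$ may destroy (3). However, the rounded constraint values remain close to $f_1(Q)$, and we can round them again on a coarser grid.

**Theorem 4.3.** *Let $1\le s\le r<\min(m,n)$, $s<m_1$ and $k>n-s$. Put*

$$\alpha=\frac{k}{k+n-1},\qquad\kappa=\frac{k-n+s}{k+s}.$$

*Assume that $f\in C^k(Q,\mathbb R^m)$ satisfies $M_k(f)\le1$ and (2), (3) with $\varepsilon\le1$. Then there is a smooth $g$ with $\operatorname{rank}Dg_1\le s$ and $\operatorname{rank}Dg\le r$ on $Q$ such that $\|f-g\|_{C^0}\le C\varepsilon^{\alpha\kappa}$.*

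*Proof.* After dividing $f$ by a large constant, we may assume that $\varepsilon$ is small. Theorem 4.2 gives a smooth $\tilde g$ of rank at most $r$ with $\|f-\tilde g\|_{C^0}\le\delta$, where $\delta=C\varepsilon^\alpha\ge\varepsilon$.

Let $h$ and $\bar h$ be reciprocals of positive integers such that

$$(h\bar h)^k\ge\delta.\tag{12}$$

Let $X\subset\mathbb R^{m_1}$ be the closed $\bar h^k$-neighborhood of $h^{-k}f_1(Q)$. By (12), it contains $h^{-k}\tilde g_1(Q)$.

Apply Lemma 4.1 to a unit cube and to $F(y)=h^{-k}f_1(x_0+hy)$, where $x_0+hQ$ is an $h$-cube. Each resulting map $F\circ\phi$ has $[F\circ\phi]_k\le C$. Since $\varepsilon\le(h\bar h)^{k-1}$, it also satisfies

$$\sigma_{s+1}(D(F\circ\phi))\le C\varepsilon h^{1-k}\le C\bar h^{k-1}.$$

By Lemma 4.2, its image is covered by $C\bar h^{-n-(k-1)s}$ cubes of side $\bar h^k$. Summing over the $h$-cubes and over neighboring unit cubes, we see that $X\cap B$ is covered by $Ch^{-n}\bar h^{-n-(k-1)s}$ such cubes, for every unit cube $B$. Hence, for $\Psi:\mathbb R^{m_1}\to\mathbb R^{s+1}$ with $[\Psi]_k\le1$,

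$$\operatorname{vol}\Psi(X\cap B)\le Ch^{-n}\bar h^{\,k-n+s}.$$

Given $h$, take the largest $\bar h$ for which the right side is at most $c_0$. Then $\bar h\ge ch^{n/(k-n+s)}$, so $(h\bar h)^k\ge ch^{k/\kappa}$. Since $\delta$ is small, we can satisfy (12) with an $h$ such that $h^k\le C\delta^\kappa$.

Let $\Pi$ be given by Lemma 4.4 with $\ell=s$, and put

$$g=[\,h^k\Pi(h^{-k}\tilde g_1);\ \tilde g_2\,].$$

Then $\operatorname{rank}Dg_1\le s$. As $g$ is a smooth function of $\tilde g$, we also have $\operatorname{rank}Dg\le r$. Finally, $\|f-g\|_{C^0}\le\delta+Ch^k\le C\delta^\kappa$. □

## 5. CONSTRUCTED PROBLEMS

The problems in this section are unconstrained, with $1\le r<\min(m,n)$. Only their first $r+1$ residuals are nonzero. Deleting components of $g$ increases neither its rank nor its distance to $f$, so we may take $m=r+1$.

**Lemma 5.1.** *Suppose that $f$ has a $C^1$ right inverse $\iota$ on a closed ball $K\subset\mathbb R^{r+1}$ of radius $R$. Then $\|f-g\|_{C^0}\ge R$ for every $C^1$ map $g$ with $\operatorname{rank}Dg\le r$.*

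*Proof.* Suppose that $\|f-g\|_{C^0}=\delta<R$. Let $z_0$ be within $R-\delta$ of the center of $K$. The map $z\mapsto z_0+z-g(\iota(z))$ takes $K$ into itself, so it has a fixed point by Brouwer's theorem. Thus $g(\iota(K))$ contains a ball. But $\det D(g\circ\iota)=0$, so this set has volume zero. □

**5.1. A long narrow valley.** The exponent in Theorem 2.1 has a simple origin. A tube of width $h$ in $Q$ can have length of order $h^{1-n}$, and it can carry a residual of size $h^k$. A slope of $h^{k+n-1}$ along the tube is enough to change the residual by its full size.

**Theorem 5.1.** *For every $k\ge1$ and $0<\varepsilon\le1$ there is a smooth $f$ on $Q$, with $\|f\|_{C^k}\le1$ and satisfying (2), such that*

$$\|f-g\|_{C^0}\ge c\,\varepsilon^{k/(k+n-1)}$$

*for every $C^1$ map $g$ with $\operatorname{rank}Dg\le r$.*

*Proof.* Let $N=\lceil\varepsilon^{-1/(k+n-1)}\rceil$ and $h=1/N$. Traverse the unit cubes of $[0,N]^n$ back and forth, visiting each once, so that consecutive cubes share a face. Enter the first cube and leave the last through the boundary.

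In each cube, join the midpoints of the entry and exit faces. Use a segment if the faces are opposite. Otherwise use a copy of one fixed smooth embedded arc that is straight and perpendicular to the faces near its ends. This gives a unit speed curve $\Gamma:[0,L]\to[0,N]^n$ with $L\ge cN^n$. Its derivatives of each positive order are bounded independently of $N$.

Choose an orthonormal normal frame satisfying $e_i'=-(e_i^T\Gamma'')\Gamma'$. Its derivatives are bounded in the same way. Only two shapes of pieces occur, so there is $\rho_0>0$, independent of $N$, such that

$$x/h=\Gamma(t)+\sum_{i=1}^{n-1}y_ie_i(t),\qquad 0\le t\le L,\quad\|y\|<\rho_0,$$

defines coordinates $(t,y)$ on a tube in $Q$. Their derivatives of order $j$ with respect to $x$ are at most $Ch^{-j}$ for $1\le j\le k$.

Fix a smooth $\varphi:\mathbb R^{n-1}\to\mathbb R^r$, compactly supported in $\|y\|<\rho_0$, with $\varphi(y)=[y_1;\dots;y_r]$ near $0$. Put

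$$f(x)=c_1h^k\,[\,\varphi(y);\ \varphi_1(y)\,t/L\,]$$

in the tube, and $f=0$ outside it. The last row of $J$ is $t/L$ times the first row, plus $c_1h^k\varphi_1(y)\,Dt/L$. Hence

$$\sigma_{r+1}(J)\le Cc_1h^{k-1}/L\le Cc_1h^{k+n-1}.$$

For a small constant $c_1$ we obtain both (2) and $\|f\|_{C^k}\le1$.

Fix a small closed ball near the origin in $\{z\in\mathbb R^{r+1}:0<z_{r+1}<z_1\}$. For $z$ in this ball, the point with coordinates

$$y=[z_1;\dots;z_r;0],\qquad t=Lz_{r+1}/z_1$$

is mapped by $f$ to $c_1h^kz$. Thus $f$ has a smooth right inverse on a ball of radius $ch^k$, and Lemma 5.1 applies. □

**5.2. An oscillating residual.** The exponents in (4) cannot be improved either.

**Theorem 5.2.** *Let $k\ge2$, $0\le j\le k$ and $0<\rho\le1$. For all small $\varepsilon$ there is an $f$ satisfying the assumptions of Theorem 3.1, with $\gamma$ independent of $\varepsilon$, that has the following property. Every map $g$ of class $C^{\max(j,1)}$ with $\operatorname{rank}Dg\le r$ on the ball of radius $\rho$ satisfies $\|f-g\|_{C^j}\ge c(\rho)\,\varepsilon^{1-j/k}$ there.*

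*Proof.* We take $\hat x=0$ and omit a constant factor that makes $[f]_k\le1$. For $j=0$, use $f=[x_1;\dots;x_r;\varepsilon x_{r+1}]$ and Lemma 5.1.

For $j\ge1$, write $y=[x_1;\dots;x_r]$ and $t=x_{r+1}$, and take

$$f=[\,y;\ \psi(y,t)\,],\qquad\psi(y,t)=\varepsilon t\sin(\varepsilon^{-1/k}y_1).$$

The columns of $J$ after the first $r$ form a matrix of norm at most $\varepsilon$, so (2) holds. Set the remaining variables to zero, and write $g=[\tilde y;\tilde\psi]$. We may assume that $\delta=\|f-g\|_{C^j}$ is smaller than a constant depending on $\rho$.

The map $(y,t)\mapsto(\tilde y(y,t),t)$ then has an inverse $\Theta$ on the set $Z=\{\|y\|\le\rho/4,\ |t|\le\rho/4\}$. This inverse preserves $t$ and is within $C\delta$ of the identity in $C^j$. Since $g\circ\Theta=[y;\tilde\psi\circ\Theta]$ has rank at most $r$, the function $\tilde\psi\circ\Theta$ does not depend on $t$. The chain rule gives

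$$\partial_{y_1}^j(\tilde\psi\circ\Theta)=(\partial_{y_1}^j\psi)\circ\Theta+O(\delta).$$

At $t=0$ the right side is $O(\delta)$. The left side is independent of $t$, so $|\partial_{y_1}^j\psi|\le C\delta$ on all of $\Theta(Z)$. This set contains the points with $\|y\|\le\rho/8$ and $t=\rho/4$. For small $\varepsilon$, the maximum of $|\partial_{y_1}^j\psi|$ over these points is $\rho\,\varepsilon^{1-j/k}/4$. □

**5.3. Too few derivatives.** Finally we show that the required smoothness must in general grow linearly with $n$. The self-similar construction is due to Kaufman [11], and its topological form to Wenger and Young [14] and Goldstein and Hajłasz [7]. We adapt it to keep $k$ derivatives bounded.

We need some facts from homotopy theory. The groups $\pi_i(S^3)\cong\pi_i(S^2)$ are nonzero for all $i\ge3$ [10]. The suspension $\pi_i(S^3)\to\pi_{i+1}(S^4)$ is injective. If $\xi$ is a suspension, then $(\beta_1+\beta_2)\circ\xi=\beta_1\circ\xi+\beta_2\circ\xi$. For the last two facts see [13].

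**Theorem 5.3.** *Let $r=4$, $k\ge1$ and $n>5k$. For every $\varepsilon>0$ there is a smooth $f$ on $Q$, with $\|f\|_{C^k}\le1$ and satisfying (2), such that $\|f-g\|_{C^0}\ge c$ for every smooth $g$ with $\operatorname{rank}Dg\le4$.*

*Proof.* Let $B$ be a closed ball in the interior of $Q$, and let $Y=[0,1]^5$. Divide $Y$ into $q^5$ equal cubes $Y_i$, and let $K$ be the union of their boundaries. Choose $q^5$ disjoint closed balls $B_i$ in the interior of $B$, each a copy of $B$ scaled by $b=cq^{-5/n}<1$. Since $n>5k$, we can fix $q$ so that $qb^k\ge2$. Let $s_i:B\to B_i$ and $S_i:Y\to Y_i$ be the corresponding scalings.

Take a smooth function $\mathbb R\to[0,1]$, uniformly close to the identity on $[0,1]$, that equals $l/q$ near each point $l/q\in[0,1]$, $l\in\mathbb Z$. Applied to every coordinate, it gives a smooth map $\Pi$ that sends a neighborhood of $K$ into $K$ and a neighborhood of $\partial Y$ into $\partial Y$. For $y\in K$, the segment from $y$ to $\Pi(y)$ lies in $K$.

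Choose $a:\partial B\to\partial Y$ representing a nonzero suspension in $\pi_{n-1}(S^4)$. By approximating it and composing with $\Pi$, we may assume that it is smooth as a map into $\mathbb R^5$. Put $a_i=S_i\circ a\circ s_i^{-1}$. The complex $K$ is 3-connected, so the Hurewicz theorem gives $[\partial Y]=\sum_i[\partial Y_i]$ in $\pi_4(K)$. Since $a$ represents a suspension, $[a]=\sum_i[a_i]$ in $\pi_{n-1}(K)$. Hence $a$ and the $a_i$ extend to a continuous map

$$G:\ B\setminus\textstyle\bigcup_i\operatorname{int}B_i\to K.$$

We may take $G$ radially constant on a collar of each boundary sphere. To make it smooth, choose a close smooth approximation $G'$ that equals $G$ on smaller collars. Replace $G$ by $(1-\chi)G'+\chi\,\Pi\circ G'$, where the smooth cutoff $\chi$ is $0$ near the boundary and $1$ outside the smaller collars. The values remain in $K$. Extend $G$ to $Q\setminus B$ by making it radially constant. As $K$ has no interior, $\operatorname{rank}DG\le4$.

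Let $F_0:Q\to Y$ be a smooth map that agrees with $G$ near $\partial B$ and outside $B$. Define

$$F_{\ell+1}=S_i\circ F_\ell\circ s_i^{-1}\ \text{ on }B_i,\qquad F_{\ell+1}=G\ \text{ elsewhere}.$$

These maps are smooth. On $B_i$, derivatives of order $j\le k$ are multiplied by $1/(qb^j)\le1/2$. Thus $\|F_\ell\|_{C^k}\le C$ and $\sigma_5(DF_\ell)\le C2^{-\ell}$.

Suppose that $g$ is smooth, has rank at most $4$, and satisfies $\|F_\ell-g\|_{C^0}<1/4$. By Sard's theorem, $g$ omits a point $z$ within $1/4$ of the center of $Y$. The straight homotopy from $a$ to $g|_{\partial B}$ avoids $z$, and $g|_{\partial B}$ extends over $B$ in $\mathbb R^5\setminus\{z\}$. So $a$ is null-homotopic in $\mathbb R^5\setminus\{z\}$, which retracts onto $\partial Y$. This contradicts the choice of $a$. The theorem follows with $f=F_\ell/C$ and $\ell$ large. □

## 6. CONCLUSIONS AND FUTURE WORK

With a gap in the singular values and bounded second derivatives, an almost rank-deficient constrained problem is locally an $O(\varepsilon)$ perturbation, in the maximum norm, of a problem with the constant ranks assumed in [5]. Without a gap, the sharp order for unconstrained problems is $\varepsilon^{k/(k+n-1)}$ when $k>n-r$. No fixed number of derivatives gives an estimate for all ranks and dimensions.

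Three questions remain open. The first is the sharp exponent for constrained problems without a gap. Theorem 4.3 gives $\alpha\kappa$, while Theorem 5.1, applied to $f_1$ with $f_2=0$, shows that it cannot exceed $\alpha$. Both numbers tend to $1$ as $k\to\infty$. The second is the exact behavior for $k\le n-r$, where Theorem 5.3 suggests that homotopy groups of spheres play a part. The third concerns derivatives. Our results without a gap control only the residual and give rank at most $r$. Extending Theorem 3.2 to that case would require control of the Jacobian of $g$ as well.
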